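# Faster Algorithms and Hardness for Periodic Lock Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In periodic lock scheduling, a single lock with unlimited capacity and unit processing time serves $k$ periodic streams of vessels, and the long-run average waiting time is to be minimised. Golak, Grigoriev, van Lent and van der Zanden gave an $O(k\Lambda)$ algorithm, where $\Lambda$ is the least common multiple of the periodicities, and a polynomial-time algorithm for two streams. They left the complexity of the problem open.

For every $k\ge2$, we compute the optimal value in $O(k\Lambda^{1-1/k})$ time, after which any single action of an optimal schedule takes $O(k\log\Lambda)$ time. For three streams, both tasks take polynomial time. If some two consecutive periods have no arrivals, both take $2^{O(k^2)}\log\Lambda$ time. We also reduce the look-ahead needed for a $(1+\varepsilon)$-approximate schedule from $O(k^2/\varepsilon)$ to $O(1/\varepsilon)$ periods.

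We then show that computing the optimal value is #P-hard already for 286 streams with binary-encoded periodicities. When $k$ is part of the input, it is strongly #P-hard, and the Strong Exponential Time Hypothesis excludes running time $k^{O(1)}\Lambda^{1-\varepsilon}$ for every fixed $\varepsilon>0$.

## 1 Introduction

Locks are bottlenecks of inland waterway transport. A chamber must alternate between its two sides, so serving one vessel promptly may delay several others. When traffic follows regular timetables, the operator can plan ahead and announce a periodic schedule on which skippers can rely.

Even a few regular services, however, can produce an arrival pattern that repeats only after a very long time. In this work, we ask whether an exact algorithm has to examine this whole pattern.

**Related Literature.** Passchyn et al. [12] minimise the total waiting time of an explicit list of vessels at a single lock in polynomial time. Golak, Grigoriev, van Lent and van der Zanden [5] introduced the periodic problem. They give a closed-form optimal schedule for two streams and a dynamic program with running time $O(k\Lambda)$ for the general case. They also give an incremental approximation scheme that looks $40k^2/\varepsilon$ periods ahead. To our knowledge, these bounds have not been improved and no hardness result is known.

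In the neighbouring area of pinwheel scheduling, Kleinberg and Mishra [8] proved NP-hardness, and Fotakis et al. [4] proved PSPACE-completeness. Closer to our lower bounds are two works on arithmetic progressions. Stockmeyer and Meyer [14] encode satisfiability by residue classes. Nguyen and Pak [11] compress a union of progressions into one continued fraction, in order to prove hardness of Presburger sentences of bounded length. We use both ideas. What is new in our reduction is the simulation of the resulting arithmetic question by a lock with a constant number of streams.

Our exact algorithms build on standard tools. These are the tabulation of repeated blocks, see Arlazarov et al. [1] and Lifshits et al. [9], path recovery by bisection [6], the eventual periodicity of min-plus powers [2], and the induction of rotations [13]. The idea of passing through locally optimal states, which we use for approximation, appears in the synchronized fixed horizon control of Lin, Goel and Wierman [10].

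**Our Results.** We improve the running time of the general algorithm of [5] by a factor of $\Lambda^{1/k}$ for all $k\ge2$ (Theorem 4). An algorithm this fast cannot list $\Lambda$ actions. As in the two-stream result of [5], the schedule is therefore evaluated at any requested period.

For instances with two consecutive periods without arrivals, we reduce the dependence on $\Lambda$ to a logarithm, at the price of a factor $2^{O(k^2)}$ (Theorem 6). We solve all instances with three streams in polynomial time (Theorem 9). We also give an approximation scheme whose look-ahead does not depend on $k$ (Theorem 11).

Two lower bounds limit further progress and answer the complexity question of [5] for the scheduling problem. Under the Strong Exponential Time Hypothesis, the exponent $1-1/k$ cannot be replaced by a constant below one while keeping a polynomial dependence on $k$ (Theorem 13). Unless P = NP, there is no polynomial-time algorithm even for 286 streams (Theorem 17).

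Section 2 contains the algorithms and Section 3 the lower bounds. Section 4 lists open problems.

**Preliminaries.** Intervals $[s,t)$ consist of integers. We write $\{x\}=x-\lfloor x\rfloor$, and $[E]$ for the indicator of a statement $E$. Inputs are encoded in binary. Running times count arithmetic operations on numbers of polynomial length, and logarithms in running times are taken to be at least one. The min-plus product of matrices is $(X\otimes Y)_{ij}=\min_h(X_{ih}+Y_{hj})$, and $X+c$ adds $c$ to every entry. The Strong Exponential Time Hypothesis (SETH) [7] states that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $n$ variables cannot be solved in $O(2^{(1-\varepsilon)n})$ time.

## 2 Computing periodic schedules

We state the problem in Section 2.1 and express it through matrix products in Section 2.2. Sections 2.3 to 2.5 give the exact algorithms, and Section 2.6 gives the approximation scheme.

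### 2.1 Problem definition

We use the model of [5]. Stream $i$ has a direction in $\{D,U\}$, an integer periodicity $\lambda_i\ge1$ and an offset $\mu_i$. It brings one vessel in every period $t\equiv\mu_i \pmod{\lambda_i}$. Different streams may have equal parameters. We assume $\lambda_1\le\dots\le\lambda_k$ and put $\Lambda=\operatorname{lcm}(\lambda_1,\dots,\lambda_k)$. The vector $a(t)=(a_D(t),a_U(t))$ counts the arrivals in period $t$ by direction. We define it for all integers $t$.

A schedule chooses an action $\sigma(t)\in\{D,U,W\}$ in each period. The action $W$ is a *wait*. The actions $D$ and $U$ are *lockages*, and they must alternate. A lockage serves all vessels of its direction that have arrived up to and including that period. Let $C_\sigma(t)$ be the number of vessels left waiting after period $t$, and let $\mathrm{OPT}$ be the minimum long-run average of $C_\sigma(t)$.

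An algorithm *solves* an instance in a given time if, within that time, it computes $\mathrm{OPT}$ and the action $\sigma^*(t)$ for a requested $t$. Here $\sigma^*$ is an optimal periodic schedule that does not depend on $t$.

### 2.2 Characterizing optimal solutions

Two consecutive waits can be replaced by two lockages without serving any vessel later [5, Lemma 6]. It therefore suffices to consider *single-wait* schedules, which have no two consecutive waits.

The *state* of such a schedule at time $t$ is $z(t)=(z_D(t),z_U(t))$, where $z_\delta(t)=\min\{j\ge0:\sigma(t+j)=\delta\}$. There are eight states: the four below and their mirror images.

| State | Next actions | Possible successors |
|---|---|---|
| $(0,1)$ | $DU$ | $(1,0),\ (2,0)$ |
| $(0,2)$ | $DWU$ | $(2,1),\ (3,1)$ |
| $(1,2)$ | $WDU$ | $(0,1)$ |
| $(1,3)$ | $WDWU$ | $(0,2)$ |

Single-wait schedules correspond to walks in this graph. The *cost* of a walk $z(s),\dots,z(t)$ on $[s,t)$ is $\sum_{u=s}^{t-1}a(u)\cdot z(u)$. This is the total waiting time of the vessels arriving in $[s,t)$.

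Let $M(s,t)$ be the $8\times8$ matrix of minimum costs for prescribed end states, with entry $\infty$ when no walk exists. Then $M(s,t)=M(s,u)\otimes M(u,t)$ for $s\le u\le t$.

**Lemma 1.** *For every $n\ge6$, any two states are joined by a walk with exactly $n$ steps. In particular, an interval of at least six periods without arrivals has the all-zero matrix.*

*Proof.* By the table, every state is reachable in exactly four steps from $(0,1)$, in five from $(0,2)$ and $(1,2)$, and in six from $(1,3)$. Every state has a predecessor, so the same holds for any larger number of steps. The mirror images are symmetric. ∎

**Lemma 2.** *Let $\gamma$ be the minimum mean weight of a cycle in the digraph with weight matrix $M(0,\Lambda)$. Then $\mathrm{OPT}=\gamma/\Lambda$. This value is attained by a single-wait schedule with period $j\Lambda$ for some $j\le8$.*

*Proof.* In a single-wait schedule, each vessel waits at most three periods. Hence the sum of $C_\sigma(t)$ over an initial interval differs from the cost of the walk by $O(k)$. The states at multiples of $\Lambda$ form a walk in the weighted digraph. Every finite part of this walk decomposes into cycles and at most seven further arcs, so the average cost is at least $\gamma/\Lambda$. Repeating a simple cycle of mean $\gamma$, with each arc expanded into a cheapest walk, attains the bound. ∎

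**Lemma 3.** *Split $[0,\Lambda)$ recursively into pairs of subintervals, down to single periods, with depth $d$. Any action of a fixed optimal periodic schedule can be found in $O(d)$ time from the matrices of $O(d)$ of these intervals.*

*Proof.* Fix a cycle as in Lemma 2. It determines the states at the two multiples of $\Lambda$ surrounding $t$. Given the end states of an interval, choose the first middle state that attains the minimum in the product of its two parts. Continue in the part containing $t$. The choice made in an interval does not depend on $t$, so all answers belong to the same cheapest walk. ∎

The *signature* of $[s,s+n)$ is the vector with entries $\min\{n,(\mu_i-s)\bmod\lambda_i\}$ for $1\le i\le k$. Intervals with equal length and equal signature have the same arrivals, and hence the same matrix.

### 2.3 Algorithm for general instances

Let $n_h=2^h\lambda_1$. A *block of level $h$* is an interval $[jn_h,(j+1)n_h)\subseteq[0,\Lambda)$. All blocks agree in the first entry of their signature. Call level $h$ *low* if $n_h+1\le\Lambda^{1/k}$.

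Using the binary expansion of $\Lambda/\lambda_1$, partition $[0,\Lambda)$ into blocks of decreasing levels. Halve these blocks recursively down to level zero. On each low level, keep an array indexed by signatures, and retain and halve only one block per signature. The other blocks point to this representative. Compute the matrices of the retained blocks from the bottom up, and multiply to obtain $M(0,\Lambda)$. We call this Algorithm 1.

**Theorem 4.** *For $k\ge2$, Algorithm 1 computes $\mathrm{OPT}$ in $O(k\Lambda^{1-1/k})$ time. Afterwards, each action of an optimal periodic schedule takes $O(k\log\Lambda)$ time.*

*Proof.* *Time complexity.* A low level has at most $(n_h+1)^{k-1}\le\Lambda^{1-1/k}$ signatures. This bound grows by a factor of at least $3/2$ per level, so its sum over the low levels is at most $3\Lambda^{1-1/k}$. Every other level has $n_h>\Lambda^{1/k}/2$ and at most $\Lambda/n_h$ blocks, which gives at most $4\Lambda^{1-1/k}$ blocks in total. Computing a signature takes $O(k)$ time, and a matrix product takes $O(1)$ time.

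A block of level zero contains at most one arrival of each stream. Once these arrivals are sorted, Lemma 1 gives its matrix in $O(k)$ time. If $\lambda_1\le k\Lambda^{1/k}$, we sort the arrivals of all retained blocks by their relative positions in a single bucket sort, in $O(\lambda_1+k\Lambda^{1-1/k})$ time. Otherwise, there are fewer than $\Lambda^{1-1/k}/k$ blocks of level zero, and we sort each in $O(k^2)$ time. Both cases are within the claimed bound.

For an action, we apply Lemma 3 with depth $O(\log\Lambda)$. Inside a block of level zero we continue halving, and compute each required matrix in $O(k)$ time from the sorted arrivals.

*Correctness.* A block and its representative have the same matrix. The algorithm therefore computes $M(0,\Lambda)$, and Lemmas 2 and 3 apply. ∎

### 2.4 Algorithm for instances with a break

Call $s$ a *break* if no vessel arrives in periods $s-2$ and $s-1$. A counting argument shows that a break exists whenever $\sum_i1/\lambda_i<1/2$. By the Chinese remainder theorem, one also exists whenever the periodicities are pairwise coprime and at least three.

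For a break $s$ with next break $s'$, let $c(s)$ be the smallest entry of $M(s,s')$. For all other $s$, put $c(s)=0$.

**Lemma 5.** *Suppose that a break exists. Then consecutive breaks are at most $4^k$ apart, and*
$$\mathrm{OPT}=\frac1\Lambda\sum_{s=0}^{\Lambda-1}c(s).$$
*Moreover, there is an optimal periodic schedule in which each action is determined by the arrivals within $O(4^k)$ periods of it.*

*Proof.* The breaks are the integers outside the $2k$ classes $\mu_i+1,\mu_i+2 \pmod{\lambda_i}$. Crittenden and Vanden Eynden [3] proved that $m$ residue classes covering $2^m$ consecutive integers cover all integers. This gives the first claim. Cutting a walk at the breaks shows that $\mathrm{OPT}$ is at least the stated value.

For the converse, consider consecutive breaks $s<s'$. We cannot have $s'=s+2$, since $s+1$ would then be a break. If $s'=s+1$, the segment $[s,s')$ has no arrivals, and we prescribe that it starts on side $D$.

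If $s'\ge s+3$, fix the lexicographically first walk of cost $c(s)$. Start on the side of its first lockage, follow it through period $s'-4$, and perform lockages in periods $s'-3$ and $s'-2$. All vessels of the segment arrive by period $s'-3$. They are thus all served, and no later than in the walk.

In both cases, period $s'-1$ is free to bring the lock to the starting side of the next segment. The resulting schedule has the required cost and locality. ∎

Put $n=4^k+2$. The signature of $[s-2,s-2+n)$ determines $c(s)$. Algorithm 2 enumerates these signatures, counts the values $s\in[0,\Lambda)$ having each one, and evaluates the sum in Lemma 5.

**Theorem 6.** *Algorithm 2 solves every instance with a break in $2^{O(k^2)}\log\Lambda$ time.*

*Proof.* *Time complexity.* There are at most $(n+1)^k$ signatures. Requiring entry $i$ to equal some $r<n$ is either impossible or a single congruence on $s$. The indicator that the entry equals $n$ is one minus the sum of these $n$ indicators.

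Multiplying over $i$ expresses the indicator of a signature as a signed sum over at most $(n+1)^k$ systems of congruences. In $[0,\Lambda)$, each system has either no solution or $\Lambda/\ell$ solutions, where $\ell$ is the least common multiple of its moduli. The Euclidean algorithm decides which case holds in $O(k\log\Lambda)$ time. The total is $2^{O(k^2)}\log\Lambda$. An action requires cheapest walks on only two segments, each of length at most $4^k$.

*Correctness.* This follows from Lemma 5. That lemma also shows that inspecting $4^k$ consecutive integers decides whether a break exists. ∎

### 2.5 Algorithm for three streams

We show that the two longest periodicities need to enter the running time only through their logarithms. Let $k\ge2$ and $\Lambda'=\operatorname{lcm}(\lambda_1,\dots,\lambda_{k-2})$, with $\Lambda'=1$ for $k=2$. Let $M'(s,t)$ be the matrix defined by streams $1,\dots,k-2$ alone.

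**Lemma 7.** *In $(k\Lambda')^{O(1)}$ time, one can find a multiple $B\le k^{O(1)}\Lambda'$ of $\Lambda'$ and a number $\rho$ such that*
$$M'(s,t+B)=M'(s-B,t)=M'(s,t)+\rho\qquad\text{whenever }t-s\ge2B.$$

*Proof.* Let $X=M'(0,\Lambda')$. For $h\ge12$, any two entries of the min-plus power $X^h$ differ by at most $36k$. Indeed, Lemma 1 lets us reroute the first six and the last six steps of a walk, and each period costs at most $3k$.

Up to additive constants, these powers therefore take at most $(36k+1)^{64}$ values. By enumeration we find $h,g\le k^{O(1)}$ with $g\ge1$ such that $X^{h+g}$ and $X^h$ differ by a constant. Then $Y=X^{hg}$ satisfies $Y\otimes Y=Y+\rho$ for some $\rho$.

Put $B=hg\Lambda'$. An interval of length at least $2B$ contains some $[jB,(j+1)B)$, whose matrix is $Y$. Extending the interval by $B$ at either end amounts to duplicating this factor. ∎

Call a matrix-valued function $F$ on $[0,m)$ *$(\nu,B)$-periodic* if $[0,m)$ splits into at most $\nu$ intervals, on each of which $F(u)$ depends only on $u\bmod B$. Such a function is stored as a partition and at most $\nu B$ matrices.

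**Lemma 8.** *For a $(\nu,B)$-periodic function $F$ and $0\le r,d<m$, the ordered product $\bigotimes_{i=0}^{n-1}F((r+id)\bmod m)$ can be computed in $(\nu B\log(mn))^{O(1)}$ time.*

*Proof.* If $d=0$, use repeated squaring. Otherwise, we may assume $d\le m/2$, after reflecting $u\mapsto m-1-u$ if necessary.

A *run* is a product $F(u)\otimes F(u+d)\otimes\dots\otimes F(u+jd)$ with all arguments in $[0,m)$. Within each interval of the partition, its factors repeat with period $B$. A run thus takes $O(\nu(B+\log m))$ multiplications.

For $0\le u<d$, let $\widetilde F(u)$ be the longest run starting at $u$. The number of its arguments below a boundary $b$ of the partition is $\lfloor b/d\rfloor+[u<b\bmod d]$. Cut $[0,d)$ at the residues of all boundaries, including $m$. These numbers are constant on each piece, so $\widetilde F$ is $(\nu+1,B)$-periodic. We tabulate it with at most $(\nu+1)B$ runs.

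Now cut the required product wherever its argument wraps around modulo $m$. Apart from a first and a last run, it equals $\widetilde F(u_0)\otimes\widetilde F(u_1)\otimes\cdots$, where $u_{j+1}=(u_j-m)\bmod d$. This is a problem of the same form with modulus $d\le m/2$. The recursion ends after $O(\log m)$ rounds, and all entries keep polynomial length. ∎

Algorithm 3 divides time into windows $[jL,(j+1)L)$ with $L=B\lambda_{k-1}$. Streams $1,\dots,k-1$ look the same in all windows. The matrix of window $j$ is therefore a function $F(r)$ of $r=(\mu_k-jL)\bmod\lambda_k$. To compute $M(s,t)$, the algorithm applies Lemma 8 to the complete windows in $[s,t)$ and treats the at most two partial windows directly.

**Theorem 9.** *For $k\ge2$, Algorithm 3 solves every instance in $(k\Lambda'\log\Lambda)^{O(1)}$ time. Together with Algorithm 2, it solves all instances with three streams in polynomial time.*

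*Proof.* *Time complexity.* A window contains at most $2B$ arrivals of the last two streams. They are separated by *stretches* with matrices of the form $M'(\cdot,\cdot)$, which we compute by repeated squaring. Hence any part of a window can be handled within the claimed bound. We show below that $F$ is $(O(B^3),B)$-periodic with an explicit partition. Lemma 8 then gives any $M(s,t)$ with $0\le s<t\le\Lambda$, and Lemma 3 needs $O(\log\Lambda)$ such matrices.

*Correctness.* Mark the points $0$ and $L$ and the $B$ arrivals of stream $k-1$ in $[0,L)$. Stream $k$ arrives at those points $r+h\lambda_k$, $0\le h<B$, that are below $L$. Call $r$ *regular* if $r+B<\lambda_k$ and all these $B$ points are more than $4B$ away from every marked point. Only $O(B^3)$ values are not regular, and we can list them.

Replace a regular $r$ by $r+B$. No arrival passes a marked point, and the one-period matrices at the arrivals do not change. Consider two consecutive marked points with arrivals of stream $k$ between them. The first stretch grows by $B$, the last shrinks by $B$, and the others are translated by $B$. By Lemma 7, the changes $+\rho$ and $-\rho$ cancel, so $F(r+B)=F(r)$. The maximal intervals of regular values, together with the remaining singletons, form the required partition.

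Finally, let $k=3$. If there is a break, Theorem 6 applies. Otherwise $\sum_i1/\lambda_i\ge1/2$, so $\Lambda'=\lambda_1\le6$ and Algorithm 3 runs in polynomial time. ∎

### 2.6 Approximation scheme

To remove the dependence of the look-ahead on $k$, we bound the price of changing between two walks by their own costs.

**Lemma 10.** *For any walks $z,z'$ on $[0,9)$, there is a walk from $z(0)$ to $z'(9)$ whose cost is at most three times the sum of their costs.*

*Proof.* Extend both walks to single-wait schedules. If they perform the same lockage in some period $u$ with $3\le u\le9$, follow the first schedule until $u$ and the second afterwards. Otherwise, follow $z$ to the state $z(3)$ and reach $z'(9)$ by Lemma 1.

In both cases, the new walk has the required end states and performs every lockage common to the two schedules. A vessel that waits in the new walk therefore waits in $z$ or in $z'$. It waits at most three periods, which proves the bound. ∎

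Let $0<\varepsilon\le1$. Algorithm 4 divides time into blocks, each consisting of $\lceil320/\varepsilon\rceil$ windows of 18 periods. In each block, it computes one cheapest walk for each of the 64 pairs of end states. It selects the first window in which each of these walks incurs at most an $\varepsilon/5$ fraction of its cost.

It then computes a cheapest walk $\pi$ on this window with free end states. The midpoint of the window, together with the state of $\pi$ there, is the *checkpoint* of the block. Consecutive checkpoints are joined by cheapest walks. All ties are broken lexicographically.

**Theorem 11.** *Algorithm 4 defines a periodic schedule of average cost at most $(1+\varepsilon)\mathrm{OPT}$. Each action is computed in $O(k/\varepsilon)$ time from the arrivals within $O(1/\varepsilon)$ periods of it.*

*Proof.* *Time complexity.* An action depends on at most three blocks. It requires a constant number of shortest path computations on them.

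*Correctness.* Each of the 64 walks rules out fewer than $5/\varepsilon$ windows, so a suitable window exists. Take an optimal periodic walk. In each block, replace it by the stored cheapest walk $z$ with the same end states.

In the selected window, use Lemma 10 to pass from $z$ to $\pi$ and back. Since $\pi$ is cheapest there, the cost in this window grows by a factor of at most six. The cost of the block thus grows by a factor of at most $1+\varepsilon$. The resulting walk visits all checkpoints, and between consecutive checkpoints the walk of the algorithm costs no more. The construction repeats after any common multiple of $\Lambda$ and the block length. ∎

## 3 Proving lower bounds

Section 3.1 treats an unbounded number of streams. For a fixed number, Section 3.2 embeds a tiling problem in the lock, Section 3.3 encodes a formula by three integers, and Section 3.4 combines the two.

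### 3.1 An unbounded number of streams

Let $\#\varphi$ be the number of satisfying assignments of a formula $\varphi$. Computing it is #P-hard for 3-CNF formulas [15]. The next lemma is the encoding of Stockmeyer and Meyer [14], with several variables per prime.

**Lemma 12.** *Fix $w$. From a $w$-CNF formula $\varphi$ on $n$ variables, one can construct in polynomial time an integer $P\le2^{n+o(n)}$ and a nonempty family of residue classes that leaves exactly $\#\varphi$ residues modulo $P$ uncovered. All moduli divide $P$ and are at most $n^{O(1)}$.*

*Proof.* We may assume that $n$ is large. Let $b=\lceil2\log_2n\rceil$, and split the variables into $\lceil n/b\rceil$ groups of size at most $b$. By the prime number theorem, we can give each group its own prime in $(2^b,2^{b+1})$. The product $P$ of these primes is at most $2^{(b+1)\lceil n/b\rceil}=2^{n+o(n)}$.

Encode the assignments of each group by distinct residues modulo its prime, and add a class for every unused residue. For each clause, consider all falsifying assignments of the at most $w$ groups that it meets. Add the corresponding classes modulo the product of their primes. By the Chinese remainder theorem, the uncovered residues correspond to the satisfying assignments. ∎

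**Theorem 13.** *When $k$ is part of the input, computing $\mathrm{OPT}$ is #P-hard even with unary periodicities. Under SETH, it cannot be done in $k^{O(1)}\Lambda^{1-\varepsilon}$ time for any fixed $\varepsilon>0$.*

*Proof.* Take one upstream stream that arrives at the multiples of three. For each class $r\bmod m$ of Lemma 12, take a downstream stream that arrives at $3r\bmod3m$. Every multiple of three is a break, and $c(3u)=\min\{1,a_D(3u)\}$. Lemma 5 gives $\mathrm{OPT}=(P-\#\varphi)/(3P)$. The number of streams and all periodicities are polynomial in $n$, while $\Lambda\le3P\le2^{n+o(n)}$. Both claims follow. ∎

### 3.2 Representing schedules by tilings

Let $(w_j)_{j\in\mathbb Z}$ be a periodic sequence of integers with $0\le w_j\le55$. *Tile $j$* covers the *cells* $j,j+1,j+2$. A *tiling* is a periodic set $J\subseteq\mathbb Z$ of tiles containing no two consecutive integers. It covers each cell at most twice. It pays $w_j$ for every $j\in J$, and it pays 8 for every cell that is not covered exactly once.

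Let $\eta_j=D$ for even $j$ and $\eta_j=U$ for odd $j$. Consider the arrival pattern with $h_j=72+w_j$ vessels in period $2j$ and 16 vessels in period $2j+1$, all of direction $\eta_j$. We call these vessels *group $j$*.

**Lemma 14.** *For this arrival pattern, $2\,\mathrm{OPT}-40$ is the minimum average cost per cell of a tiling.*

*Proof.* Take an optimal periodic single-wait schedule. No feasible local change can reduce its total waiting time, since the change could be repeated periodically.

We first show that the schedule has no wait in an even period. Suppose that it waits in period $2j$, where by symmetry $\eta_j=D$. There are two cases for the actions in periods $2j-1,2j,2j+1$.

- Replace $UWD$ by $UDW$. This saves at least $h_j\ge72$. It delays only the 16 vessels of period $2j+1$, each by at most four periods.
- Replace $DWU$ by $WDU$. This saves at least $2h_j\ge144$. It delays by one period the vessels previously served in period $2j-1$. These belong to group $j-2$, so there are at most $h_{j-2}+16\le143$ of them.

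Both changes are strict improvements, a contradiction.

Schedules without waits in even periods correspond to arbitrary sets $J=\{j:\sigma(2j)\ne\eta_j\}$, because alternation determines the actions in odd periods. Reading off these actions, the waiting time of group $j$ is
$$
\begin{cases}
h_j & \text{if } j\in J,\ j+1\notin J,\\
2h_j+16 & \text{if } j\in J,\ j+1\in J,\\
16\min\{d,3\} & \text{if } j\notin J \text{ and the next element of } J \text{ is } j+d.
\end{cases}
$$
If $j,j+1\in J$, removing $j$ saves at least 144 in group $j$. It adds at most 16 in each of the groups $j-1$ and $j-2$, and changes nothing else. Hence an optimal $J$ is a tiling.

Let $j$ and $j+g$ be consecutive elements of any tiling, so that $g\ge2$. Groups $j,\dots,j+g-1$ wait a total of
$$72+w_j+16\sum_{d=1}^{g-1}\min\{d,3\}=40g+w_j+8|g-3|.$$
Here $|g-3|$ is the number of cells in the gap or the overlap between the two tiles. For $J=\emptyset$, each group waits $48=40+8$. As each cell corresponds to two periods, the claim follows. ∎

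*Remark.* For $w\equiv0$ we have $\Lambda=4$, while the optimal tilings are the residue classes modulo 3. No single-wait schedule of period $8\Lambda=32$ is then optimal. The dynamic program of [5] should therefore be run for each of the lengths $\Lambda,2\Lambda,\dots,8\Lambda$. This does not affect its $O(k\Lambda)$ bound.

### 3.3 Encoding a formula by three integers

For integers $1\le p<q$, call $y\in\{1,\dots,q\}$ a *record* if $px\bmod q>py\bmod q$ for all $1\le x<y$. The next lemma is a variant of the construction of Nguyen and Pak [11, Section 4]. We prove it in the form that we need.

**Lemma 15.** *From a 3-CNF formula $\varphi$, with $P$ as in Lemma 12, one can compute in polynomial time positive integers $p<q$ and $Q$ with $\gcd(q,Q)=1$, such that exactly $R=P+1-\#\varphi$ residue classes modulo $Q$ contain a record.*

*Proof.* Let $A_1$ consist of the number 1, and let $A_2,\dots,A_m$ be the intersections of the classes of Lemma 12 with $[2,P+2)$. These are finite arithmetic progressions whose union has $R$ elements. Put $Q=1+\prod_i(\min A_i\cdot\max A_i)$. Then $Q$ exceeds all elements and is coprime to all endpoints.

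List the progressions one after another, each in increasing order, as $\xi_1,\dots,\xi_L$, and put $\xi_0=0$. For $1\le j<L$, choose $c_j$ with $2\le c_j\le Q+1$ and
$$c_j\xi_j\equiv\xi_{j-1}+\xi_{j+1}\pmod Q.$$
In the interior of a progression we take $c_j=2$. At an endpoint, $\xi_j$ is invertible modulo $Q$. Define
$$y_0=0,\quad y_1=1,\quad y_{j+1}=c_jy_j-y_{j-1},\qquad r_L=0,\quad r_{L-1}=1,\quad r_{j-1}=c_jr_j-r_{j+1}.$$
By induction, the $y_j$ strictly increase, the $r_j$ strictly decrease, and $y_j\equiv\xi_j\pmod Q$. The quantity $r_jy_{j+1}-r_{j+1}y_j$ does not depend on $j$, so $r_0=y_L$. Put $q=r_0$ and $p=r_1$. Since $q\equiv\xi_L\pmod Q$, we have $\gcd(q,Q)=1$. At most $2m$ coefficients differ from 2, and
$$\begin{pmatrix}2&-1\\1&0\end{pmatrix}^h=\begin{pmatrix}h+1&-h\\h&1-h\end{pmatrix}$$
in ordinary arithmetic. Thus $p$ and $q$ are computable in polynomial time, without writing out the list.

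It remains to show that the records are $y_1,\dots,y_L$. Let $v_j=(y_j,r_j)$. The vectors $v_0=(0,q)$ and $v_1=(1,p)$ form a basis of the lattice of pairs $(x,r)$ with $r\equiv px\pmod q$. By the recurrences, so does every pair $v_j,v_{j+1}$. In particular, $r_j=py_j\bmod q$ for $j\ge1$.

Let $1\le j<L$ and $0<x<y_{j+1}$, and write $(x,px\bmod q)=\alpha v_j+\beta v_{j+1}$ with integers $\alpha,\beta$. If $\beta\ge1$, then $x<y_{j+1}$ forces $\alpha\le-\beta$, which makes the second coordinate negative. Hence $\beta\le0$. Now $x>0$ forces $\alpha\ge1-\beta$, and so $px\bmod q\ge r_j$. It follows that $y_{j+1}$ is a record and that no integer strictly between $y_j$ and $y_{j+1}$ is one. Finally, $y_1=1$ is a record. ∎

We next build a function that tests for records. Put $N=4pqQ$ and $y(s)=1+(Qs\bmod q)$. For real $t$, define
$$\beta_1(t)=t+\frac{Qt}{qN},\qquad \beta_2(t)=t+\frac{p(Qt+N)}{qN},$$
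$$V(t)=\Big[\Big\{\tfrac{t-1}{N}\Big\}\ge\tfrac qN\Big]+\Big[\{\beta_1(t)\}<\Big\{\tfrac tq\Big\}\Big]+\Big[\{\beta_2(t)\}<\Big\{\tfrac{pt}q\Big\}\Big].$$
The function $V$ has period $qN$ and takes values in $\{0,1,2,3\}$.

**Lemma 16.** *The function $V$ has the following properties.*

1. *For every integer $s$, we have $V(Ns+q)=0$. Moreover, $y(s)$ is a record if and only if $V(Ns+x)\ge1$ for all integers $1\le x<q$.*
2. *We have $V=F^+-F^-$, where $F^+$ is a sum of three and $F^-$ a sum of five terms $\lfloor(ft+g)/d\rfloor$. The integers $f,d\ge1$ and $g$ are computable in polynomial time.*

*Proof.* Let $t=Ns+x$ with $1\le x\le q$, and let $y=y(s)$. The first bracket vanishes. Moreover,
$$\{\beta_1(t)\}=\frac{y-1+Qx/N}{q},\qquad \{\beta_2(t)\}=\frac{(py\bmod q)+pQx/N}{q},$$
where $0<Qx/N\le pQx/N\le1/4$. Hence
$$V(t)=[x\bmod q\ge y]+[px\bmod q>py\bmod q],$$
which proves the first property.

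For the second, the first bracket equals $\lfloor(t-1+N-q)/N\rfloor-\lfloor(t-1)/N\rfloor$. To the other two we apply the identity $[\{\beta\}<\{\alpha\}]=\lfloor\beta\rfloor-\lfloor\alpha\rfloor-\lfloor\beta-\alpha\rfloor$. All slopes are positive because $1\le p<q$. ∎

### 3.4 A fixed number of streams

**Theorem 17.** *For every fixed $k\ge286$, computing $\mathrm{OPT}$ is #P-hard, and deciding whether $\mathrm{OPT}$ is at most a given rational number is NP-hard.*

*Proof.* Given a 3-CNF formula, take $p,q,Q,R,N$ and $V$ as above. Say that tile $j$ lies on *track* $j\bmod3$. A tiling stays on one track as long as it covers each cell exactly once. We shall divide the cells into laps, each representing a residue class modulo $Q$. Track 0 will cross any lap at cost one. Tracks 1 and 2 will allow a free crossing exactly when the class contains no record.

*Construction.* Let $K$ be ten times the product of the eight coefficients $f$ in Lemma 16. For integers $n$, put
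$$v(n)=V(n/K),\qquad \Delta^\pm(n)=F^\pm((n+1)/K)-F^\pm(n/K).$$
At $t=n/K$, a term of $F^\pm$ equals $\lfloor(n+gK/f)/(dK/f)\rfloor$. Its increment is the indicator of one residue class of $n$. The modulus of this class is divisible by 10, and all its elements are congruent to 9 modulo 10. Define
$$e_0(3n)=0,\qquad e_0(3n+1)=-v(n),\qquad e_0(3n+2)=v(n)+\Delta^+(n).$$
Then $-3\le e_0\le6$, and
$$e_0(j)+e_0(j+1)+e_0(j+2)=\begin{cases}\Delta^+(n)&\text{if } j=3n\text{ or }j=3n+1,\\ \Delta^-(n)&\text{if } j=3n+2.\end{cases}\tag{1}$$

For an integer $t$, *slot $t$* consists of the cells $3Kt+i$ with $0\le i<3K$. We call $i$ the *position* of the cell, and of the tile starting there. In positions $0,\dots,26$ of slot $t$, we have $v=V(t)$ and $\Delta^+=0$, and hence $|e_0|\le3$.

Starting from $e=e_0$ and $\tau=0$, we make three kinds of modification:

- a *forward door* at cell $u$ adds 8 to $e(u)$;
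- a *backward door* at cell $u$ adds $4,4,-8,4,4$ to $e(u-2),\dots,e(u+2)$;
- a *toll* on tile $j$ adds 1 to $\tau_j$.

With $H=qN/Q=4pq^2$, we place them in the following positions.

| Slots | Forward door | Backward door | Toll |
|---|---|---|---|
| all $t$ | 7 | – | – |
| $t\equiv1\pmod N$ | – | – | 2 |
| $t\equiv q\pmod N$ | – | 10 | 1 |
| $t\equiv0\pmod H$ | 15 | 21 | 24 |

Finally, put $w_j=e(j)+e(j+1)+e(j+2)+\tau_j$. The sequences $e$, $\tau$ and $w$ have period $3KqN$.

*Number of streams.* By (1), the contribution of $e_0$ to $w$ is a sum of $2\cdot3+5=11$ indicators of residue classes. A forward door contributes $8,8,8$ to consecutive weights, and a backward door contributes $4,8,0,0,0,8,4$. Each of the four doors in the table thus accounts for 24 indicators, and each of the three tolls for one.

So $w$ is a sum of 110 indicators of residue classes, all with even moduli, and $0\le w_j\le5+4\cdot8+3\le55$. In the arrival pattern of Lemma 14, a class $r\bmod m$ with even $m$ is a single stream of direction $\eta_r$, arriving at $2r\bmod2m$. The remaining vessels form $2(72+16)=176$ streams of periodicity four. This gives 286 streams, computable in polynomial time.

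*Reduced costs.* A tiling pays $e(u)$ once for each tile covering $u$. Subtract $e(u)$ once for every cell $u$. The remaining *reduced cost* is $\tau_j$ for a tile $j$, $8-e(u)$ for an uncovered cell $u$, and $8+e(u)$ for a doubly covered cell $u$. The average cost of a tiling is its average reduced cost plus the mean $\bar e$ of $e$.

At the doors in positions 7, 10, 15 and 21, the value of $e$ is $8-V(t)$, $-8$, $8$ and $-8$, respectively. For position 10, this uses $V(Ns+q)=0$. At every other cell, $|e|\le7$. All reduced costs are therefore nonnegative integers. A cell that is not covered exactly once is free only at a door, and only in the following cases.

| Position | Condition | Change of track |
|---|---|---|
| 7 | uncovered, and $V(t)=0$ | $1\to2$ |
| 10 | covered twice | $2\to1$ |
| 15 | uncovered | $0\to1$ |
| 21 | covered twice | $1\to0$ |

For the last column, note that an isolated uncovered cell $u$ lies between tiles $u-3$ and $u+1$, and a doubly covered cell $u$ lies in tiles $u-2$ and $u$. No two doors are adjacent, so longer gaps are never free.

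*Laps.* Let lap $\ell$ consist of the slots $H\ell,\dots,H(\ell+1)-1$, and let *test $s$* consist of the slots $Ns+1,\dots,Ns+q$. For $\ell=\lfloor Qs/q\rfloor$, we have
$$H\ell\le Ns\le H(\ell+1)-N/Q,\qquad N/Q>q.$$
So test $s$ lies inside lap $\ell$, after its first slot. The numbers $y(s)=1+Qs-q\ell$ of the tests in lap $\ell$ are exactly the integers from 1 to $q$ that are congruent to $1-q\ell$ modulo $Q$. Call the lap *marked* if one of them is a record. As $\gcd(q,Q)=1$, exactly $R$ of any $Q$ consecutive laps are marked.

*Upper bound.* In the first slot of a lap, a tiling can change between tracks 0 and 1 for free. Cross every marked lap on track 0, paying one toll. Cross every other lap on track 1, with the following detour in each test $s$.

By Lemma 16, there is an $x$ with $1\le x<q$ and $V(Ns+x)=0$. Move to track 2 in position 7 of slot $Ns+x$, and return in position 10 of slot $Ns+q$. The detour begins after the toll on track 2 and bypasses the toll on track 1. This gives a tiling of reduced cost $R$ per $Q$ laps.

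*Lower bound.* Charge each toll to the first cell of its tile. Let $I_\ell$ be the interval from position 22 of slot $H\ell$ to position 14 of slot $H(\ell+1)$. These intervals are disjoint. Suppose that a tiling has no reduced cost in $I_\ell$, where lap $\ell$ is marked.

Position 24 of slot $H\ell$ is covered, and not by the tolled tile starting there. So the tiling is on track 1 or 2. It stays on these two tracks, since $I_\ell$ contains only doors between them.

Take a test $s$ in this lap for which $y(s)$ is a record. Position 2 of slot $Ns+1$ is covered, and the tile on track 2 carries a toll there. So the tiling is on track 1. By Lemma 16, it cannot leave this track for free in slots $Ns+1,\dots,Ns+q-1$. It then pays the toll in position 1 of slot $Ns+q$, a contradiction. Every marked lap therefore costs at least one.

*Conclusion.* Since $Q$ laps contain $3KqN$ cells, Lemma 14 gives
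$$2\,\mathrm{OPT}=40+\bar e+\frac{P+1-\#\varphi}{3KqN}.$$
Here $\bar e=(\bar w-\bar\tau)/3$, and the means $\bar w$ and $\bar\tau$ are sums of reciprocals of known moduli. Thus $\#\varphi$ can be recovered from $\mathrm{OPT}$ in polynomial time. Moreover, $\varphi$ is satisfiable if and only if $2\,\mathrm{OPT}\le40+\bar e+P/(3KqN)$.

For $k>286$, repeatedly split a stream into two streams of twice its periodicity. ∎

## 4 Conclusions

For a fixed number of streams, periodic lock scheduling can be solved in time sublinear in the common period. Polynomial time is possible for three streams, and for any fixed number of streams when a break exists. Unless P = NP, it is not possible for all instances with 286 streams.

From a practical perspective, our hard instances have arrivals in every period and many simultaneous vessels. It would be useful to know which of the algorithms extend to chambers of limited capacity.

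From a theoretical perspective, the complexity for $4\le k\le285$ remains open, and we have not tried to minimise the constant 286. Theorem 13 also leaves room for a running time $f(k)\Lambda^{c}$ with an absolute constant $c<1$ and a rapidly growing function $f$.
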